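# Stochastic Mirror Descent for Sample-Optimal Estimation of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the couplings of an Ising model on $n$ spins from independent observations. The total interaction strength at each spin is at most $\lambda$, and the graph is otherwise arbitrary. The known guarantees for entrywise accuracy $\varepsilon$ in this setting require a sample size proportional to $\varepsilon^{-4}$. We prove that the minimax sample size at confidence $1-\delta$ is $e^{4\lambda}\varepsilon^{-2}\ln(n/\delta)$, up to absolute constants, whenever $\varepsilon\le\min\{\lambda,1/\lambda\}/12$. It is attained by a one-pass polynomial-time algorithm, which runs Stochastic Mirror Descent (SMD) on a two-spin objective and then corrects one coefficient on fresh data. A variant with $O(n^2)$ operations per observation keeps the optimal dependence on $\varepsilon$, $n$ and $\delta$. For binary Markov random fields of any fixed order $d$, we determine the sample size up to a factor $(1+\lambda)^2$.

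## 1 Introduction

We start from the classical problem of learning a binary graphical model. We observe $N$ independent copies $X^1,\dots,X^N$ of a random vector $X\in\{-1,1\}^n$ with distribution
$$
P(x)\propto\exp\Big\{\sum_{1\le |I|\le d}\theta^*_Ix_I\Big\},\qquad x_I=\prod_{i\in I}x_i,\quad I\subset[n]. \tag{1}
$$
The only assumption on the unknown parameter is a bound on its *width*:
$$
\sum_{I\ni i}|\theta^*_I|\le\lambda,\qquad i\in[n]. \tag{2}
$$
For $d=2$ this is the Ising model. The objective is then to estimate all couplings $\theta^*_{\{i,j\}}$ within $\varepsilon$, with probability at least $1-\delta$. Such an estimate identifies the graph when the nonzero couplings exceed $2\varepsilon$ in magnitude.

The usual approach is through Stochastic Optimization. For instance, the coefficients attached to spin $i$ solve the convex problem
$$
\min_{\|\theta\|_1\le\lambda}\ \mathbf E\exp\Big\{-\sum_{I\ni i}\theta_IX_I\Big\}. \tag{3}
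$$
With $N$ observations, the objective can be minimized to accuracy of order $\sqrt{\ln n/N}$. Since it is quadratic near its minimum, the resulting bound for a coefficient is of order $(\ln n/N)^{1/4}$. We show how to avoid this square root.

**Existing approaches and related works.** For graphs of bounded degree, efficient estimation from $O(\ln n)$ observations was established in [10] under an incoherence condition, and in [2] without it. The *interaction screening* objective (3) is due to [16]. For degree $k$ and couplings bounded by $\beta$, it needs $\mathrm{poly}(k)e^{6\beta k}\varepsilon^{-2}\ln n$ observations. This bound relies on sparsity, as does the inference on individual edges in [18].

Under (2) alone, Klivans and Meka [7] obtained a bound $e^{O(\lambda)}\varepsilon^{-4}\ln(n/(\delta\varepsilon))$ by multiplicative weights, and extended it to $d>2$. Wu, Sanghavi and Dimakis [17] proved the bound $O(\lambda^2e^{12\lambda}\varepsilon^{-4}\ln(n/\delta))$ for $\ell_1$-constrained logistic regression, and left open whether the power of $\varepsilon$ can be lowered. The same power appears for generalized interaction screening [15]. Later work has relaxed the assumptions on the model and on the observations [4, 5].

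On the information-theoretic side, Santhanam and Wainwright [12] gave two lower bounds for graph recovery, one of order $\varepsilon^{-2}\ln n$ and one exponential in the width. Their exhaustive-search upper bound is of order $\lambda^2e^{4\lambda}\varepsilon^{-4}\ln n$. These bounds match neither in the power of $\varepsilon$ nor in the exponential rate; see also the discussion in [8].

We use several known ideas. In semiparametric statistics, a nuisance error of order $N^{-1/4}$ is harmless when the estimating equation depends on it only to second order [3]. This effect is exploited for Gaussian graphical models in [11]. Our estimating equations are related to the doubly robust equations for a conditional odds ratio in [14]. An exponential loss involving all variables at once appears in [13]. Our analysis of SMD uses smoothness to bound the gradient noise by its value at the optimum, as in [1, Proposition 2.1].

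**Principal contributions.** We screen out a whole block of spins and show that a corrected estimate of its top coefficient has error *linear* in the suboptimality of the objective (Lemma 2.1). For $\lambda\ge1$ we obtain the following results.

- For the Ising model, $O\big(e^{4\lambda}(\varepsilon^{-2}+\lambda^2)\ln(n/\delta)\big)$ observations suffice, at $O(n^3)$ operations each (Theorem 3.1).
- Every estimator needs $\Omega\big(e^{4\lambda}\varepsilon^{-2}\ln(n/\delta)\big)$ observations, even with no external field and degree at most 3 (Theorem 2.2).
- With $O(n^2)$ operations per observation, as in [7], a sample of size $O\big(\lambda^2e^{6\lambda}\varepsilon^{-2}\ln(n/\delta)\big)$ suffices (Proposition 3.1).
- For fixed order $d$, the sample size is $e^{2d\lambda}\varepsilon^{-2}\ln(n/\delta)$ up to a factor $O(\lambda^2)$ (Theorems 2.1 and 2.2).

**Organization and notation.** Section 2 treats fields of arbitrary order, and Section 3 sharpens the results for the Ising model. Proofs are in the appendix.

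The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We take $n\ge d\ge2$ and $\varepsilon,\delta\in(0,1)$. Upper bounds are stated for $\lambda\ge1$; a model of smaller width satisfies (2) with $\lambda=1$. Throughout,
$$
N=2m,\qquad \tau=\ln(5n^d/\delta),\qquad \gamma=\sqrt{\tau/m}.
$$
We put $\operatorname{sign}0=1$. Arithmetic operations and elementary functions have unit cost.

## 2 Two-phase Stochastic Mirror Descent for Markov random fields

### 2.1 Problem statement

For a nonempty block $T\subset[n]$, let
$$
H_T(\theta,x)=\sum_{I\cap T\ne\emptyset}\theta_Ix_I,\qquad G_T(\theta,x)=e^{-H_T(\theta,x)},\qquad g_T(\theta)=\mathbf E\,G_T(\theta,X).
$$
When $T$ is fixed we write $g_*=g_T(\theta^*)$ and define the distribution
$$
Q(x)=P(x)G_T(\theta^*,x)/g_*.
$$
The factor $G_T(\theta^*,x)$ cancels every term of (1) that involves $T$. Hence, **under $Q$, the spins in $T$ are independent, uniform, and independent of the other spins.** In particular, $\mathbf E_QX_I=0$ whenever $I\cap T\neq\emptyset$. With $\Delta=H_T(\theta^*-\theta,X)$, this gives
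$$
g_T(\theta)=g_*\mathbf E_Qe^{\Delta},\qquad \nabla g_T(\theta^*)=0,\qquad \langle\nabla g_T(\theta),\theta-\theta^*\rangle=g_*\mathbf E_Q\{\Delta(e^\Delta-1)\}. \tag{4}
$$

Assign each set $I$ meeting $T$ to the smallest element of $I\cap T$. This splits the coordinates into $|T|$ groups of size at most $n^{d-1}$. Let $\Theta_T$ be the product of the $\ell_1$-balls of radius $\lambda$ of these groups. By (2), it contains the relevant part of $\theta^*$, and $|H_T|\le|T|\lambda$ on $\Theta_T$.

**Definition 2.1.** A set $T$ with $1\le |T|\le d$ is *exposed* if $\theta^*_I=0$ for all $I\supsetneq T$.

Every set of size $d$ is exposed, so all pairs are exposed in the Ising model. We estimate $\theta_T^*$ for all exposed $T$.

### 2.2 Stochastic Mirror Descent algorithm

Let $\Theta$ be a product of $b$ $\ell_1$-balls of radius $\lambda\ge1$, each of dimension at most $M$, and let $R=b\lambda$. We consider losses
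$$
F(\theta,x)=\sum_{l=1}^3 f_l(\langle\phi_l(x),\theta\rangle),\qquad \|\phi_l(x)\|_\infty\le1,
$$
where $|f_l'|\le\nu$ and $0\le f_l''\le\nu$ on $[-R,R]$. Some of the $f_l$ may vanish.

The entropic SMD recursion [9, 6] starts from $y^0=0$, $\theta^0=0$ and reads
$$
y^k=y^{k-1}-\gamma\nabla F(\theta^{k-1},X^k),\qquad \theta^k_I=\frac{\lambda\sinh y^k_I}{\sum_{J}\cosh y^k_J}, \tag{5}
$$
where $J$ runs over the group of $I$. Its output is $\bar\theta=m^{-1}\sum_{k=0}^{m-1}\theta^k\in\Theta$.

**Proposition 2.1.** *Let $\theta^*\in\Theta$ satisfy $\mathbf E\nabla F(\theta^*,X)=0$, and put*
$$
\sigma_*^2=\mathbf E\|\nabla F(\theta^*,X)\|_\infty^2,\qquad D(\theta)=\langle\mathbf E\nabla F(\theta,X),\theta-\theta^*\rangle .
$$
*Suppose that $\tau\ge\ln(2M)$ and $\gamma\le(84R\nu)^{-1}$. Then, with probability at least $1-e^{-\tau}$, every convex function $U\le D$ on $\Theta$ satisfies*
$$
U(\bar\theta)\le28R\gamma(\sigma_*^2+1).
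$$

The excess risk is one admissible choice of $U$. In Section 3 we also need one that grows faster.

### 2.3 Main contribution: a two-phase algorithm

We split the objective according to the parity of the block:
$$
S_\pm(\theta)=\mathbf E\big\{G_T(\theta,X)\mathbf 1\{X_T=\pm1\}\big\}.
$$

**Lemma 2.1.** *Let $T$ be exposed, let $\theta_I=0$ for all $I\supsetneq T$, and put $\alpha=\theta^*_T-\theta_T$. Then*
$$
S_\pm(\theta)=\tfrac12g_*e^{\pm\alpha}B_\pm,\qquad B_\pm:=\mathbf E_Q\{e^{\Delta-\alpha X_T}\mid X_T=\pm1\}\ge1. \tag{6}
$$
*Moreover,*
$$
\Big|\theta_T+\frac12\ln\frac{S_+(\theta)}{S_-(\theta)}-\theta_T^*\Big|=\frac12\Big|\ln\frac{B_+}{B_-}\Big|\le\ln\frac{g_T(\theta)}{g_*}. \tag{7}
$$

Thus a point of relative suboptimality $\varepsilon$ determines $\theta_T^*$ within $\varepsilon$. It remains to estimate two scalar expectations.

> **Algorithm 1.** For all $T$ with $1\le|T|\le d$, in parallel:
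>
> *Optimization phase.* Run (5) on $X^1,\dots,X^m$ with $F=G_T$ over $\Theta_T$, omitting the coordinates $I\supsetneq T$. Let $\bar\theta$ be the output.
>
> *Correction phase.* Compute the empirical versions $\widehat S_\pm$ of $S_\pm(\bar\theta)$ on $X^{m+1},\dots,X^{2m}$.
>
> *Output* $\widehat\theta_T=\bar\theta_T+\frac12\ln(\widehat S_+/\widehat S_-)$, or $0$ if $\widehat S_+\widehat S_-=0$.

The algorithm makes one pass over the data and uses $O(dn^{2d-1})$ operations per observation.

**Theorem 2.1.** *Let $\lambda\ge1$ and $N\ge Cd^2\lambda^2e^{2d\lambda}\varepsilon^{-2}\tau$. With probability at least $1-\delta$, Algorithm 1 satisfies $|\widehat\theta_T-\theta^*_T|\le\varepsilon$ for all exposed $T$.*

Neither the power of $\varepsilon$ nor the exponential rate can be improved.

**Theorem 2.2.** *Let $\lambda>0$, $n\ge2d$, $\delta\le1/4$ and $\varepsilon\le\min\{1,\lambda\}/(3\cdot2^d)$. Suppose that, for every model (1)–(2), an estimator recovers all coefficients of order $d$ within $\varepsilon$ with probability at least $1-\delta$. Then its sample size satisfies*
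$$
N\ge\frac{e^{2d\lambda}}{72(4e)^d\varepsilon^2}\ln\frac{\lfloor n/(2d)\rfloor}{\delta}.
$$
*For $d=2$, this holds already for models with no external field and degree at most 3.*

**Remark 2.1.** Call $I$ *maximal* if it is exposed and $\theta_I^*\ne0$. Suppose that all maximal coefficients exceed $2\varepsilon$ in magnitude. Scan the sets by decreasing size, and accept $T$ if $|\widehat\theta_T|>\varepsilon$ and $T$ is not contained in an accepted set. A set contained in no larger maximal set is exposed. By induction, on the event of Theorem 2.1, the accepted sets are exactly the maximal ones. They determine the dependency graph.

## 3 Estimation of the Ising model by stochastic approximation

### 3.1 Problem setting

Let $d=2$ and $T=\{i,j\}$, and let $z$ denote the remaining spins. We write
$$
H_T(\theta^*,x)=Ax_ix_j+u(z)x_i+v(z)x_j,\qquad H_T(\theta,x)=ax_ix_j+\hat u(z)x_i+\hat v(z)x_j,
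$$
where $u,v,\hat u,\hat v$ are affine functions. The errors are denoted by
$$
\alpha=A-a,\qquad p=u-\hat u,\qquad q=v-\hat v.
$$
Then $\Delta=\alpha X_iX_j+pX_i+qX_j$ and $B_\pm=\mathbf E_Q\cosh(p\pm q)$. By (2),
$$
|u|,|v|\le\lambda-|A|,\qquad G_T(\theta^*,x)\le e^{2\lambda-|A|},\qquad g_*\ge e^{-2\lambda+|A|}. \tag{8}
$$

### 3.2 An algorithm with optimal sample size

Two changes remove the factor $\lambda^2$ from the leading term of Theorem 2.1. First, we add the logistic losses of the two spins. With $\ell(s)=\ln(1+e^{-2s})$, let
$$
F(\theta,x)=G_T(\theta,x)+e^{\lambda/2}\big[\ell(H_{\{i\}}(\theta,x))+\ell(H_{\{j\}}(\theta,x))\big]. \tag{9}
$$
The logistic terms control moderate errors in the local fields, and the exponential term controls large ones. Second, the correction reweights only the configuration in which both spins oppose their fitted fields.

> **Algorithm 2.** For all pairs $T=\{i,j\}$, in parallel:
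>
> *Optimization phase.* Run (5) on $X^1,\dots,X^m$ with the loss (9) over $\Theta_T$. Let $\bar\theta=(a,\hat u,\hat v)$ be the output.
>
> *Correction phase.* With $s_i=\operatorname{sign}\hat u(z)$ and $s_j=\operatorname{sign}\hat v(z)$, put
> $$\psi_t(x)=x_ix_j\,G_T(\bar\theta,x)\,e^{-t(x_i-s_i)(x_j-s_j)}.$$
> Find a root $\hat t$ of $\widehat\Psi(t)=m^{-1}\sum_{k=m+1}^{2m}\psi_t(X^k)$, and put $\hat t=0$ if there is none.
>
> *Output* $\widehat\theta_T=a+\hat t$.

Note that
$$
(x_i-s_i)(x_j-s_j)=4x_ix_j\mathbf 1\{x_i=-s_i,\ x_j=-s_j\}. \tag{10}
$$
Therefore $\widehat\Psi(t)=V_0+V_+e^{-4t}-V_-e^{4t}$ with $V_\pm\ge0$. This function is nonincreasing, and its root is found from a quadratic equation in $e^{4t}$. The algorithm makes one pass and uses $O(n^3)$ operations per observation.

**Theorem 3.1.** *Let $d=2$, $\lambda\ge1$ and*
$$
N\ge Ce^{4\lambda}(\varepsilon^{-2}+\lambda^2)\ln(n/\delta).
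$$
*With probability at least $1-\delta$, Algorithm 2 estimates all couplings within $\varepsilon$.*

*Consequently, for all $\lambda>0$, $n\ge4$, $\delta\le1/4$ and $\varepsilon\le\min\{\lambda,1/\lambda\}/12$, the minimax sample size is*
$$
\Theta\big(e^{4\lambda}\varepsilon^{-2}\ln(n/\delta)\big),
$$
*with absolute constants.*

### 3.3 An algorithm with quadratic cost

The optimization phase can also be shared among the pairs.

> **Algorithm 3.**
>
> *Optimization phase.* For each $i$, run (5) on $X^1,\dots,X^m$ with $F=G_{\{i\}}$ over $\Theta_{\{i\}}$, keeping all coordinates.
>
> *Correction phase.* For each pair $T=\{i,j\}$, write the fitted fields at $i$ and $j$ as $\hat u(z)+a_1x_j$ and $\hat v(z)+a_2x_i$. Apply the correction phase of Algorithm 1 to $\bar\theta=(0,\hat u,\hat v)$ and output the result.

For each observation, the $n$ fitted fields are computed in $O(n^2)$ operations, after which each pair takes $O(1)$ operations.

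**Proposition 3.1.** *Let $d=2$, $\lambda\ge1$ and $N\ge C\lambda^2e^{6\lambda}\varepsilon^{-2}\ln(n/\delta)$. With probability at least $1-\delta$, Algorithm 3 estimates all couplings within $\varepsilon$. It uses $O(n^2N)$ operations and stores $O(n^2)$ numbers.*

**Remark 3.1.** A factor of at most $O(\lambda^2)$ separates our bounds for the Ising model when $\varepsilon\gg1/\lambda$, and for fixed $d\ge3$. We do not know whether the rate $e^{4\lambda}$ can be attained with $O(n^2)$ operations per observation.

## Appendix A. Proofs

### A.1 Proof of Proposition 2.1

Put $\zeta_k=\nabla F(\theta^{k-1},X^k)$, and let $\mathbf E_{k-1}$ denote expectation given $X^1,\dots,X^{k-1}$.

**1°.** Let $W(y)=\lambda\sum_{\text{groups}}\ln\sum_J\cosh y_J$, so that $\theta^k=\nabla W(y^k)$. The second derivative of $\ln\sum_J\cosh y_J$ in a direction $h$ is the variance of a random variable with values $\pm h_J$. Hence
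$$
W(y^k)\le W(y^{k-1})-\gamma\langle\zeta_k,\theta^{k-1}\rangle+\tfrac12\gamma^2R\|\zeta_k\|_\infty^2.
$$
We also have $W(0)\le R\ln M$ and $W(y)\ge\langle y,\theta^*\rangle-R\ln2$. Summing over $k$ gives
$$
\sum_{k=1}^mY_k\le\frac{R\ln(2M)}\gamma,\qquad Y_k:=\langle\zeta_k,\theta^{k-1}-\theta^*\rangle-\tfrac12\gamma R\|\zeta_k\|_\infty^2. \tag{11}
$$

**2°.** Since $0\le f_l''\le\nu$, we have $(f_l'(s)-f_l'(s'))^2\le\nu(f_l'(s)-f_l'(s'))(s-s')$ on $[-R,R]$. Therefore
$$
\|\nabla F(\theta,x)-\nabla F(\theta^*,x)\|_\infty^2\le3\nu\langle\nabla F(\theta,x)-\nabla F(\theta^*,x),\theta-\theta^*\rangle .
$$
Taking expectations shows that $D\ge0$ and
$$
\mathbf E_{k-1}\|\zeta_k\|_\infty^2\le2\sigma_*^2+6\nu D(\theta^{k-1}). \tag{12}
$$

**3°.** We have $\gamma\|\zeta_k\|_\infty\le3\gamma\nu\le1/28$. Thus $|Y_k|\le\frac52R\|\zeta_k\|_\infty$ and $(\gamma/R)|Y_k|\le1$. Because $e^s\le1+s+s^2$ for $s\le1$,
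$$
\mathbf E_{k-1}e^{-(\gamma/R)Y_k}\le\exp\big\{-(\gamma/R)\mathbf E_{k-1}Y_k+(\gamma/R)^2\mathbf E_{k-1}Y_k^2\big\}.
$$
Apply Markov's inequality to the associated exponential supermartingale and use (11). With probability at least $1-e^{-\tau}$,
$$
\sum_{k=1}^m\Big[\mathbf E_{k-1}Y_k-\frac\gamma R\mathbf E_{k-1}Y_k^2\Big]\le\sum_{k=1}^mY_k+\frac{R\tau}\gamma\le\frac{2R\tau}\gamma=2R\gamma m.
$$
By (12), the $k$th term on the left is at least
$$
D(\theta^{k-1})-7\gamma R\,\mathbf E_{k-1}\|\zeta_k\|_\infty^2\ge\tfrac12D(\theta^{k-1})-14\gamma R\sigma_*^2 .
$$
Hence $m^{-1}\sum_kD(\theta^{k-1})\le R\gamma(28\sigma_*^2+4)$. Jensen's inequality for $U$ completes the proof. ∎

### A.2 Deviation inequalities

We use Bernstein's inequality in the following form. Let $\hat\mu$ be the average of $m$ independent copies of a variable $\xi$ with mean $\mu$ and $|\xi|\le K$. Then each of the two inequalities
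$$
\pm(\hat\mu-\mu)\le\gamma\sqrt{2\mathbf E\xi^2}+2K\gamma^2 \tag{13}
$$
holds with probability at least $1-e^{-\tau}$.

If $\xi\ge0$, then $\mathbf E\xi^2\le K\mu$. If also $\gamma\sqrt{K/\mu}\le1/4$, then (13) gives $|\hat\mu/\mu-1|\le2\gamma\sqrt{K/\mu}\le1/2$. So, with probability at least $1-2e^{-\tau}$,
$$
|\ln(\hat\mu/\mu)|\le4\gamma\sqrt{K/\mu}. \tag{14}
$$
We always apply these bounds conditionally on the first half of the sample.

### A.3 Proofs of Lemma 2.1 and Theorem 2.1

**1°.** The function $\Delta-\alpha X_T$ is a combination of monomials $X_I$ for which $I\cap T$ is a nonempty proper subset of $T$. For such $I$ we have $\mathbf E_QX_I=\mathbf E_Q\{X_IX_T\}=0$. Thus $\Delta-\alpha X_T$ has zero mean under $Q$ given either value of $X_T$, and $B_\pm\ge1$ by Jensen's inequality.

Next, $S_\pm=g_*\mathbf E_Q\{e^\Delta\mathbf 1\{X_T=\pm1\}\}$ and $Q(X_T=1)=1/2$. This proves (6) and the equality in (7). Since $\ln B_\pm\ge0$,
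$$
\tfrac12|\ln(B_+/B_-)|\le\ln\sqrt{B_+B_-}=\ln\frac{2\sqrt{S_+S_-}}{g_*}\le\ln\frac{S_++S_-}{g_*}.
$$
As $S_++S_-=g_T(\theta)$, the lemma follows.

**2°.** Fix an exposed $T$ and let $R=|T|\lambda$. By the assumption on $N$, we have $Re^R\gamma\le c\varepsilon$, where $c$ is small when $C$ is large.

Proposition 2.1 applies to $F=G_T$ with $\nu=e^R$. Here $\sigma_*^2=\mathbf E\,G_T(\theta^*,X)^2\le e^Rg_*$ and $1\le e^Rg_*$. Taking $U=g_T-g_*$, we get, with probability at least $1-e^{-\tau}$,
$$
g_T(\bar\theta)/g_*\le1+56Re^R\gamma\le2.
$$
On this event, the left-hand side of (7) at $\bar\theta$ is at most $56Re^R\gamma$.

By (6), $S_+S_-\ge g_*^2/4$, while $S_\pm\le2g_*$. Hence $S_\pm\ge g_*/8\ge e^{-R}/8$. Inequality (14) with $K=e^R$ gives $|\ln(\widehat S_\pm/S_\pm)|\lesssim e^R\gamma$, except with probability $4e^{-\tau}$. Altogether, $|\widehat\theta_T-\theta_T^*|\lesssim Re^R\gamma$ with probability at least $1-5e^{-\tau}$. A union bound over at most $n^d$ sets proves the theorem. ∎

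### A.4 Proof of Theorem 2.2

**1°.** Put $\beta=3\cdot2^d\varepsilon\le\min\{1,\lambda\}$, $J=\lambda-\beta/2$ and $L=\lfloor n/(2d)\rfloor$. Choose $L$ disjoint groups of spins, each consisting of $d$ disjoint pairs. Under $P_0$, the two spins of each pair have coupling $J$, and all other coefficients vanish.

Denote the pairs of group $k$ by $(x_l,x_l')$, $l\le d$, and let
$$
\Phi_k(x)=\prod_{l=1}^d\frac{x_l-x_l'}2,\qquad P_k(x)\propto P_0(x)e^{\beta\Phi_k(x)}.
$$
The polynomial $\beta\Phi_k$ has $2^d$ monomials of order $d$, with coefficients $\pm3\varepsilon$. Each spin of the group occurs in half of them, so $P_k$ has width $J+\beta/2=\lambda$. For $d=2$ there is no external field, and the degrees are at most 3.

**2°.** Under $P_0$, the variable $\Phi_k\in\{0,\pm1\}$ is symmetric, and
$$
\pi:=P_0(\Phi_k\ne0)=(1+e^{2J})^{-d}\le e^de^{-2d\lambda}.
$$
Since $\mathbf E_0e^{\beta\Phi_k}\ge1$,
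$$
\mathrm{KL}(P_k\|P_0)\le\beta\,\mathbf E_0\{\Phi_ke^{\beta\Phi_k}\}=\pi\beta\sinh\beta\le2\pi\beta^2. \tag{15}
$$

**3°.** Let $\Omega_k$ be the event that the estimate is within $\varepsilon$ of all order-$d$ coefficients of $P_k$. The events $\Omega_0,\dots,\Omega_L$ are disjoint, and $P_k^N(\Omega_k)\ge1-\delta$. Thus $P_0^N(\Omega_k)\le\delta/L$ for some $k\ge1$. For this $k$, the data processing inequality and $L/\delta\ge4$ give
$$
N\,\mathrm{KL}(P_k\|P_0)\ge(1-\delta)\ln(L/\delta)-\ln2\ge\tfrac14\ln(L/\delta).
$$
Combining this with (15) proves the claim. ∎

### A.5 Proof of Theorem 3.1

Fix a pair and put $\eta=e^{2\lambda}\gamma$. By the assumption on $N$, we have $\eta\le c\varepsilon$ and $\lambda\eta\le c$, with $c$ as small as needed.

**1°. The optimization phase.** Let $h=u+AX_j$ and $\hat h=\hat u+aX_j$. The conditional mean of $X_i$ given the other spins is $\tanh h$, and $\ell(X_i\hat h)=\ln(2\cosh\hat h)-X_i\hat h$. So the logistic risk at $i$ has zero gradient at $\theta^*$, and its excess is
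$$
\mathcal E_i=\mathbf E\{\ln\cosh\hat h-\ln\cosh h-(\hat h-h)\tanh h\}\ge\mathbf E\Big\{\frac{(\hat h-h)^2e^{-2|\hat h-h|}}{2\cosh^2h}\Big\}. \tag{16}
$$
Here we used $(\ln\cosh)''=\cosh^{-2}$ and $\cosh(h+s)\le e^{|s|}\cosh h$. Define $\mathcal E_j$ in the same way.

Proposition 2.1 applies to (9) with $R=2\lambda$ and $\nu=e^{2\lambda}$. Since $|\ell'(s)|\le\min\{2,e^{-s}\}$, (8) gives
$$
\ell'(H_{\{i\}}(\theta^*,x))^2\le2G_T(\theta^*,x)e^{vx_j}\le2e^{\lambda-|A|}G_T(\theta^*,x),
$$
and likewise for $j$. Consequently $\sigma_*^2\le3(1+2+2)e^{2\lambda-|A|}g_*$. By (8) again, $\sigma_*^2+1\le16e^{2\lambda-|A|}g_*$.

Let $\chi(s)=s(e^s-1)$ for $s\ge0$ and $\chi(s)=0$ for $s<0$. This function is convex and nondecreasing. Each of the three terms of (9) contributes a nonnegative amount to $D$. Thus, by convexity and (4), the functions
$$
g_T-g_*,\qquad g_*\mathbf E_Q\chi(\Delta),\qquad e^{\lambda/2}(\mathcal E_i+\mathcal E_j)
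$$
are convex minorants of $D$. With probability at least $1-e^{-\tau}$ we therefore have, at $\theta=\bar\theta$,
$$
\max\Big\{\frac{g_T(\bar\theta)}{g_*}-1,\ \ \mathbf E_Q\chi(\Delta),\ \ e^{\lambda/2}\frac{\mathcal E_i+\mathcal E_j}{g_*}\Big\}\le\kappa:=896\lambda e^{-|A|}\eta\le\frac1{100}. \tag{17}
$$
From now on we fix such a $\bar\theta$, and put $\rho=|p|+|q|$ and $\Psi(t)=\mathbf E\psi_t(X)$.

**2°. The slope of $\Psi$.** By (6),
$$
\frac{g_T(\bar\theta)}{g_*}-1=(\cosh\alpha-1)+\tfrac12e^\alpha(B_+-1)+\tfrac12e^{-\alpha}(B_--1).
$$
All three terms are nonnegative, so $|\alpha|\le1$. Since $\rho$ equals $|p+q|$ or $|p-q|$, we also get $\mathbf E_Q(\cosh\rho-1)\le2e\kappa$. By Markov's inequality, $Q(\rho\le1)\ge1/2$. On $\{\rho\le1\}$ we have $\Delta\ge-2$. Hence, by (10), for $|t|\le2$,
$$
-\Psi'(t)=4g_*\mathbf E_Q\big\{e^{\Delta-4tX_iX_j}\mathbf 1\{X_i=-s_i,X_j=-s_j\}\big\}\ge\tfrac12e^{-10}g_*. \tag{18}
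$$

**3°. The bias.** Put $p'=p+\alpha s_j$ and $q'=q+\alpha s_i$. Then
$$
\Delta-\alpha(X_i-s_i)(X_j-s_j)=p'X_i+q'X_j-\alpha s_is_j .
$$
Averaging over the two uniform spins yields
$$
\Psi(\alpha)=g_*\mathbf E_Q\{e^{-\alpha s_is_j}\sinh p'\sinh q'\}. \tag{19}
$$
We split this expectation at $\rho_0=2+\lambda/12$.

Suppose first that $\rho\ge\rho_0$. At $X_i=\operatorname{sign}p$, $X_j=\operatorname{sign}q$ we have $\Delta\ge\rho-1\ge1+\lambda/12$. Thus
$$
\mathbf E_Q\{\chi(\Delta)\mid z\}\ge\tfrac14\chi(\rho-1)\gtrsim\lambda e^\rho.
$$
Since $|\sinh p'\sinh q'|\le e^{\rho+2}$, (17) implies
$$
\mathbf E_Q\big\{|\sinh p'\sinh q'|\,\mathbf 1\{\rho\ge\rho_0\}\big\}\lesssim\kappa/\lambda\lesssim\eta. \tag{20}
$$

For the other part we use the logistic losses. The joint law of $z$ and $X_j$ is
$$
P(z,x_j)=\tfrac12g_*Q(z)e^{vx_j}\cosh(u+Ax_j).
$$
In (16), keep only the outcomes with $X_j=s_j$, for which $h-\hat h=p'$. We have
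$$
s_jv\ge|v|-2|q|,\qquad |p'|\le|p|+1,\qquad \cosh(u+As_j)\le e^{|u|+|A|}.
$$
It follows that
$$
\mathcal E_i\ge\tfrac14g_*e^{-2-|A|}\,\mathbf E_Q\{p'^2e^{|v|-|u|-2\rho}\}.
$$
Add the symmetric bound for $\mathcal E_j$ and apply the arithmetic-geometric mean inequality:
$$
\mathcal E_i+\mathcal E_j\ge\tfrac12g_*e^{-2-|A|}\,\mathbf E_Q\{|p'q'|e^{-2\rho}\}.
$$
Since $|\sinh p'\sinh q'|\le|p'q'|e^{\rho+2}$, (17) gives
$$
\mathbf E_Q\big\{|\sinh p'\sinh q'|\,\mathbf 1\{\rho<\rho_0\}\big\}\lesssim e^{3\rho_0+|A|-\lambda/2}\kappa\lesssim\lambda e^{-\lambda/4}\eta\lesssim\eta. \tag{21}
$$
From (19)–(21) we conclude that $|\Psi(\alpha)|\lesssim g_*\eta$.

**4°. The correction phase.** For $|t|\le2$ we have $|\psi_t|\le e^8G_T(\bar\theta,\cdot)\le e^{8+2\lambda}$. By (17) and (8),
$$
\mathbf E\psi_t^2\lesssim e^{2\lambda}g_*\le e^{4\lambda}g_*^2.
$$
The right-hand side of (13) for $\xi=\psi_t$ is therefore $\lesssim g_*(\eta+\eta^2)\lesssim g_*\eta$.

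Let $t_\pm=\alpha\pm C_1\eta$, where $C_1$ is a large absolute constant. For $c$ small enough, both points lie in $[-2,2]$. By (18), the bias bound and (13),
$$
\widehat\Psi(t_-)>0>\widehat\Psi(t_+)
$$
with probability at least $1-2e^{-\tau}$. As $\widehat\Psi$ is continuous and nonincreasing, it has a root, and all its roots lie in $(t_-,t_+)$. Hence $|\widehat\theta_T-A|=|\hat t-\alpha|\le C_1\eta\le\varepsilon$.

A union bound over the pairs proves the first assertion. The second follows by applying the first with $\max\{\lambda,1\}$ in place of $\lambda$, together with Theorem 2.2. ∎

### A.6 Proof of Proposition 3.1

Put $\omega=56\lambda e^{3\lambda}\gamma$, so that $\omega\le c\varepsilon$. Let $w(s)=\cosh s-1$. We use the inequality
$$
w(s+t)\le w(s+t)+w(s-t)=2[w(s)+w(t)+w(s)w(t)]. \tag{22}
$$

**1°.** If $h$ is the true field at $i$, the conditional mean of $e^{-2X_ih}$ given the other spins equals 1. Thus $\sigma_*^2=1$ for the loss $G_{\{i\}}$. By Proposition 2.1 with $R=\lambda$ and $\nu=e^\lambda$, all $n$ excess risks are at most $56\lambda\gamma$, except with probability $ne^{-\tau}$.

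**2°.** Fix a pair $T=\{i,j\}$, with its $Q$ and $g_*$. Put $\alpha_1=A-a_1$ and $\alpha_2=A-a_2$. Averaging over $X_i$ under $Q$ shows that the excess risk at $i$ equals $g_*\mathbf E_Q\{e^{vX_j}w(p+\alpha_1X_j)\}$. Since $g_*\ge e^{-2\lambda}$,
$$
\mathbf E_Q\{e^{vX_j}w(p+\alpha_1X_j)\}\le e^{-\lambda}\omega. \tag{23}
$$
Now $e^{vX_j}\ge e^{-\lambda}$ and $\frac12[w(p+\alpha_1)+w(p-\alpha_1)]\ge w(\alpha_1)$. Hence $\alpha_1^2/2\le\omega$, and in particular $|\alpha_1|\le1$. The same holds for $\alpha_2$.

Let $p'=p+\alpha_1\operatorname{sign}v$ and $q'=q+\alpha_2\operatorname{sign}u$. Keeping only $X_j=\operatorname{sign}v$ in (23), and arguing symmetrically at $j$, we get
$$
\mathbf E_Q\{e^{|v|}w(p')+e^{|u|}w(q')\}\le4e^{-\lambda}\omega. \tag{24}
$$
Furthermore, $w(p')\le e^{|u|+\lambda+1}$ and $w(q')\le e^{|v|+\lambda+1}$. Therefore
$$
w(p')w(q')\le e^{\lambda+1}\sqrt{e^{|v|}w(p')\,e^{|u|}w(q')}\le\tfrac12e^{\lambda+1}\big[e^{|v|}w(p')+e^{|u|}w(q')\big].
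$$
With (22) and (24), this gives $\mathbf E_Qw(p'\pm q')\lesssim\omega$.

The quantities $p\pm q$ and $p'\pm q'$ differ by at most $|\alpha_1|+|\alpha_2|$, and $w(|\alpha_1|+|\alpha_2|)\lesssim\omega$. A second application of (22) yields
$$
0\le B_\pm-1=\mathbf E_Qw(p\pm q)\lesssim\omega.
$$

**3°.** By the equality in (7), $|\frac12\ln(S_+/S_-)-A|\lesssim\omega$. Here $\alpha=A$, so (6) and (8) give $S_\pm\ge\frac12e^{-2\lambda}$. Also $G_T(\bar\theta,\cdot)\le e^{2\lambda}$. By (14), replacing $S_\pm$ with $\widehat S_\pm$ adds an error $\lesssim e^{2\lambda}\gamma\le\omega$, except with probability $4e^{-\tau}$. The total failure probability is at most $(n+2n^2)e^{-\tau}\le\delta$. ∎

## References

[1] Y. Bekri, S. Ilandarideva, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882, 2022.

[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

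[3] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[4] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

[5] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[6] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[7] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[8] A. Lokhov, M. Vuffray, S. Misra, M. Chertkov. Optimal structure and parameter learning of Ising models. *Science Advances*, 2018.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

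[10] P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics*, 2010.

[11] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 2015.

[12] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 2012.

[13] A. Shah, D. Shah, G. Wornell. A computationally efficient method for learning exponential family distributions. *NeurIPS*, 2021.

[14] E. Tchetgen Tchetgen, J. Robins, A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 2010.

[15] M. Vuffray, S. Misra, A. Lokhov. Efficient learning of discrete graphical models. *NeurIPS*, 2020.

[16] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

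[17] S. Wu, S. Sanghavi, A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

[18] Z. Yang, Y. Ning, H. Liu. On semiparametric exponential family graphical models. *Journal of Machine Learning Research*, 2018.
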